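\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Inverse Continuous-Time Linear Quadratic Regulator from Partial Observations: How Many Sensors Determine the Entire Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
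\maketitle

\begin{abstract}
We consider the recovery of all three cost matrices of a finite-horizon continuous-time linear quadratic regulator from partial observations. The plant is known and has $n$ states, $m\le n$ independent inputs and $p$ outputs. The data are the noise-free outputs of $n$ optimal trajectories whose initial states are linearly independent but unknown. Earlier continuous-time identifiability results assume an invertible plant, which requires $p\ge m$. We find the threshold for $p<m$. For a generic plant and a generic cost, the data determine the cost globally, up to scaling and potential shaping, if
$(n-p)(2p-m)>\frac12(m-p)(m-p+3)$.
In the case of equality finitely many classes of costs remain. Under the reverse inequality a continuum remains, and we compute its dimension. The continuum is present, for generic costs, on every observable plant. Thus $\lfloor m/2\rfloor+1$ sensors are necessary, and they are generically sufficient once $n\ge m^2/8+m$. When $p\lfloor (n-p)/(m-p)\rfloor\ge 2n$, we also reconstruct the cost, in the generic case, by linear algebra and one linear matrix inequality.
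\end{abstract}

\section{Introduction}

Inverse optimal control (IOC) infers the objective of an agent from its behavior. For the linear quadratic regulator (LQR), the question goes back to Kalman \cite{kalman} and to Jameson and Kreindler \cite{jameson}. Over a finite horizon the unknowns are the state, control and terminal cost matrices $Q$, $R$ and $F$.

Most of the continuous-time theory assumes full information. Given the optimal feedback matrix and $R$, existence of the remaining matrices is characterized in \cite{li2020}. Cao, Li, Zou and Hu \cite{cao} recover $R$ when $F$, or both $Q$ and $F$, are given, and describe the possible $Q$ and $F$ when $R$ is given. They name partial data as a direction for future work. The fixed-endpoint problem is treated in \cite{jean}. More recently, Yu and Ni \cite{yuni} identify both the plant and the cost from complete state and input trajectories, with $F$ a known multiple of $Q$.

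An outside observer, however, usually records only a few outputs, and knows neither the inputs nor the initial states. The closest work in this setting is that of Li, Wahlberg and Hu \cite{li2021}, who prove global identifiability from outputs when the plant is invertible. In discrete time, Yu, Li, Fang and Chen \cite{yu2021} obtain sufficient conditions by identifying the Pontryagin system from partial states, and Geadah et al.\ \cite{geadah} study partially observed stochastic regulators. To our knowledge, the number of sensors that is actually needed has not been determined. With fewer sensors than inputs, infinitely many input signals produce each recorded output. The difficulty is that the hidden motion and the cost that explains it must then be found together.

This paper answers the question with $Q$, $R$ and $F$ all unknown. The plant is known, the data are noise-free, and costs are compared up to scaling and potential shaping, which no observation of the behavior can detect. There are three contributions. First, for $p<m$ we prove that a generic cost on a generic plant is globally determined if
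\begin{equation}\label{eq:threshold}
(n-p)(2p-m)>\tfrac12(m-p)(m-p+3).
\end{equation}
Second, we compute the generic dimension of the solution space for all $p<m\le n$. It is zero in the case of equality in \eqref{eq:threshold} and positive under the reverse inequality, and no observable plant has a smaller dimension for generic costs. For example, with ten inputs and at least fourteen states, six sensors generically suffice, while five fail however they are placed. Third, we give a reconstruction method for generic problems with $p\lfloor(n-p)/(m-p)\rfloor\ge2n$. This covers every fixed $p$ with $2m/3<p<m$ once $n$ is large.

As in \cite{yu2021}, we start by realizing the Pontryagin system from the data. We then eliminate the measured coordinates, which leaves a smaller Hamiltonian system. A competing cost gives a second splitting of that system into state and costate. We bound the dimension of the set of such splittings according to the controlled invariant subspace in which they differ from the true one. The counting of morphisms used here is familiar from representations of quivers \cite{schofield}. A one-half condition also occurs for autoregressions with hidden components \cite{geiger}, but it compares sensors with states and rests on different assumptions.

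Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:reduction} reduces it to the hidden dynamics. Section~\ref{sec:main} proves the threshold and the dimension formula. Section~\ref{sec:algorithm} gives the reconstruction method, and Section~\ref{sec:conclusion} concludes. The main dimension estimate is proved in the appendix.

\emph{Notations}: We write $\im M$ for the range of $M$, $\sk(M)=M-M\T$, $a_+=\max(a,0)$, and $J=\mat{0&I\\-I&0}$ in any even dimension. A matrix $H$ is Hamiltonian if $HJ+JH\T=0$, and $V$ is symplectic if $V\T JV=J$. A property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space. Dimension means dimension of semialgebraic sets, for which we use the following standard facts \cite{bcr}.
\begin{enumerate}[label=(F\arabic*),nosep]
\item If a semialgebraic map has nonempty fibers of dimension $c$ exactly over the set $\mathcal V_c$, then its domain has dimension $\max_c(c+\dim\mathcal V_c)$.
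\item Let a polynomial map on an open semialgebraic subset of $\R^a$ have maximal Jacobian rank $\rho$. Its image has dimension $\rho$. The fiber through a generic point has dimension $a-\rho$, and is a manifold of that dimension near the point.
\item A semialgebraic set of measure zero lies in a proper algebraic subset. Genericity can therefore be established one group of parameters at a time.
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

The forward problem is
\begin{equation}\label{eq:lqr}
\begin{split}
\min_u\quad & x(t_f)\T Fx(t_f)+\int_{t_0}^{t_f}(x\T Qx+u\T Ru)\,{\rm d}t\\
\text{s.t.}\quad & \dot x=Ax+Bu,\quad x(t_0)=x_0,
\end{split}
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $\rank B=m$. The measured output is $y=Cx\in\R^p$, with $p\ge1$. The plant $(A,B,C)$ is known. A \emph{cost} is a triple $\theta=(Q,R,F)$ of symmetric matrices with $R\succ0$. It is \emph{admissible} if also $Q,F\succeq0$. The true cost is admissible, so generically $Q,F\succ0$. Set
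\[
G=BR^{-1}B\T,\qquad H=\mat{A&-G\\-Q&-A\T},\qquad \hat C=\mat{C&0},\qquad L=\mat{I\\F}.
\]
By the minimum principle, the optimal state and costate at time $t$ are ${\rm e}^{H(t-t_f)}Lx(t_f)$. The map $x_0\mapsto x(t_f)$ is invertible, so the optimal outputs form the vector space
\[
\cY(\theta)=\{\,t\mapsto\hat C{\rm e}^{H(t-t_f)}L\xi \mid \xi\in\R^n\}.
\]
We use this formula for all costs, admissible or not. The observer knows $\cY(\theta)$. This amounts to recording the outputs of $n$ optimal trajectories with linearly independent, undisclosed initial states.

Two operations leave $\cY(\theta)$ unchanged. One is scaling. The other is potential shaping \cite{ng,yuni}: if $X=X\T$ and $XB=0$, then
$x(t_f)\T Xx(t_f)-\int x\T(A\T X+XA)x\,{\rm d}t=x_0\T Xx_0$
for every input. Accordingly, $\theta$ is called \emph{equivalent} to each of the costs
\begin{equation}\label{eq:equiv}
a\,(Q-A\T X-XA,\ R,\ F+X),\qquad a>0,\quad X=X\T,\quad XB=0.
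\end{equation}
Equivalent costs have the same optimal feedback matrix. Each class has exactly one member for which $\operatorname{tr}R=1$ and the quadratic form $F$ vanishes on $\ker B\T$, and we identify the class with that member. The \emph{solution space} is the semialgebraic set
\[
\cD(\theta)=\{\text{classes of admissible }\theta'\text{ with }\cY(\theta')=\cY(\theta)\}.
\]
The inverse problem is \emph{well-posed} at $\theta$ if $\cD(\theta)$ is a single point. No genericity is imposed on the competing costs $\theta'$.

\begin{problem}
Given $(A,B,C)$ and $\cY(\theta)$,
\begin{enumerate}[label=(1\alph*),nosep]
\item decide for which $(n,m,p)$ the problem is generically well-posed, and otherwise find $\dim\cD(\theta)$;
\item reconstruct the class of $\theta$.
\end{enumerate}
\end{problem}

Except in the second part of Theorem~\ref{thm:dimension}, we assume
\begin{equation}\label{eq:rank}
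\rank(CB)=\min(m,p),
\end{equation}
which holds for generic $(B,C)$. For $p\le m$ we put
\[
N=n-p,\qquad q=m-p,\qquad k=2p-m,\qquad
e=m(n+1)-2np+\binom p2+\binom{k_+}2 .
\]
If $k\le0$, then $e>0$. If $k\ge0$, expansion gives
\begin{equation}\label{eq:e}
e=\tfrac12q(q+3)-kN .
\end{equation}
For $p<m$, the cases $e<0$, $e=0$ and $e>0$ are therefore the inequality \eqref{eq:threshold}, the equality, and the reverse inequality.

\section{Reduction to the Hidden Dynamics}\label{sec:reduction}

In this section $p\le m$. By \eqref{eq:rank}, linear changes of $x$, $u$ and $y$ give
\[
B=\mat{I_m\\0},\qquad C=\mat{I_p&0},\qquad R=I .
\]
To obtain this form, normalize $R$, make $CB=[I\ \ 0]$ by an orthogonal input change and an output change, and complete the columns of $B$ to a basis by vectors of $\ker C$. All triples $(B,C,R)$ satisfying \eqref{eq:rank} are thus alike. A statement for generic $(A,Q,F)$ and one such triple holds for all of them.

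Write $x=(y,\zeta)$ with $\zeta\in\R^N$, and partition $A$ and $Q$ accordingly. Put $A_0=A_{22}$, $B_0=\mat{I_q\\0}\in\R^{N\times q}$ and $\cB=\im B_0$. Then $G=\diag(I,G_0)$ with $G_0=B_0B_0\T$. Our main tool is the transfer function
\[
\Psi(s)=\hat C(sI-H)^{-1}J\hat C\T=s^{-2}CGC\T+O(s^{-3}).
\]
It is unchanged by state transformations and by shaping. It is divided by $a$ when the cost is multiplied by $a$. We first recall a classical fact on Hamiltonian realizations \cite{brockett}.

\begin{lemma}\label{lem:real}
Let $H_1,H_2$ be Hamiltonian of the same size. The pair $(H_1,\Gamma_1)$ is controllable if and only if $(\Gamma_1\T J,H_1)$ is observable. Suppose this holds and
$\Gamma_1\T J(sI-H_1)^{-1}\Gamma_1=\Gamma_2\T J(sI-H_2)^{-1}\Gamma_2$.
Then there is a unique $V$ with $VH_1=H_2V$ and $V\Gamma_1=\Gamma_2$, and it is symplectic.
\end{lemma}

\begin{proof}
The first claim follows from $(H_1^i\Gamma_1)\T J=(-1)^i\Gamma_1\T JH_1^i$. Both realizations are then minimal, and the state-space isomorphism theorem gives $V$. The same identity shows that $(H_a^i\Gamma_a)\T JH_a^j\Gamma_a$ is the same for $a=1,2$. Hence $V\T JV=J$.
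\end{proof}

\begin{lemma}\label{lem:schur}
For $C=[I\ \ 0]$ and $G=\diag(I,G_0)$, with any symmetric $G_0$,
\begin{equation}\label{eq:schur}
\Psi(s)^{-1}=s^2I-s\,\sk(A_{11})-M-\Gamma\T J(sI-H_0)^{-1}\Gamma,
\end{equation}
where
\begin{gather*}
H_0=\mat{A_0&-G_0\\-Q_0&-A_0\T},\qquad Q_0=Q_{22}+A_{12}\T A_{12},\qquad
\Gamma=\mat{A_{21}-G_0A_{12}\T\\-Q_{21}-A_{12}\T A_{11}-A_0\T A_{12}\T},\\
M=Q_{11}+A_{11}\T A_{11}+A_{12}A_{21}+A_{21}\T A_{12}\T-A_{12}G_0A_{12}\T .
\end{gather*}
The map $(A,Q)\mapsto(A_0,Q_0,A_{12},\Gamma,A_{11},M)$ is a polynomial bijection with polynomial inverse.
\end{lemma}

\begin{proof}
$\Psi$ is the transfer function from $v$ to $y$ of $\dot x=Ax-G\lambda$, $\dot\lambda=-Qx-A\T\lambda-C\T v$. With $\lambda=(\lambda_1,\lambda_2)$, the equation for $\dot y$ gives $\lambda_1=A_{11}y+A_{12}\zeta-\dot y$. Substitute this and put $z=(\zeta,\lambda_2-A_{12}\T y)$. The other equations become
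\begin{equation}\label{eq:reduced}
\dot z=H_0z+\Gamma y,\qquad \ddot y=\sk(A_{11})\dot y+My+\Gamma\T Jz+v ,
\end{equation}
which proves \eqref{eq:schur}. The inverse map is found by solving for $Q_{22}$, $A_{21}$, $Q_{21}$ and $Q_{11}$ in this order.
\end{proof}

The point of Lemma~\ref{lem:schur} is that $\Gamma$ and $A_{11}$ can be varied freely while the hidden system $H_0$ stays fixed. For $q\ge1$ let $\ell=\lfloor N/q\rfloor$.

\begin{lemma}\label{lem:generic}
The following hold for generic $(A,Q,F)$.
\begin{enumerate}[label=(G\arabic*),nosep]
\item $H_0$ has simple eigenvalues, and $(H_0,\Gamma)$ and $(A,B)$ are controllable. If $q\ge1$, then $A_{12}B_0$ has full rank and $(A_0,B_0)$ is controllable with all controllability indices in $\{\ell,\ell+1\}$.
\item $(\hat C,H)$ is observable, $(H,L)$ is controllable, and the only skew-symmetric solutions of
\begin{equation}\label{eq:omega}
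\Omega H+H\T\Omega=0,\qquad L\T\Omega L=0
\end{equation}
are the multiples of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $H_0$ and $H$ have simple eigenvalues for generic $A$ when $Q_0=0$ and $Q=0$, respectively. Hence they do so generically. The rest of (G1) consists of standard generic properties \cite{wonham} in the coordinates of Lemma~\ref{lem:schur}. If $v=0$ and $y\equiv0$ in \eqref{eq:reduced}, then $z=0$ by (G1) and Lemma~\ref{lem:real}. So $(\hat C,H)$ is observable.

The other two claims are maximal rank conditions, so for fixed $H$ it is enough to verify them for one complex symmetric $F$. Take a complex symplectic basis $a_i,b_i$ with $Ha_i=\lambda_ia_i$ and $Hb_i=-\lambda_ib_i$. The subspaces $\im L$ are dense among the complex Lagrangian subspaces. We may thus assume that in this basis $\im L$ is the graph of a symmetric matrix $Y$ with no zero entry. No coordinate vanishes on this graph, so $(H,L)$ is controllable. The first equation in \eqref{eq:omega} allows only the nonzero pairings $a_i\T\Omega b_i=c_i$. The second gives $c_iY_{ij}=c_jY_{ji}$, so all $c_i$ are equal.
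\end{proof}

The next lemma shows that the data carry the same information about $(Q,R)$ as $\Psi$ does, up to scale. Primes refer to a second cost.

\begin{lemma}\label{lem:data}
Let (G2) hold for $\theta$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\cY(\theta')=\cY(\theta)$, then $\Psi'=\Psi$ after a unique positive rescaling of $\theta'$.
\item If $\cY(\theta')=\cY(\theta'')=\cY(\theta)$ and $H'=H''$, then $F'=F''$.
\item If $Q,F\succ0$, every $(Q',R')$ near $(Q,R)$ with $\Psi'=\Psi$ extends to an admissible cost with $\cY(\theta')=\cY(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By observability $\dim\cY(\theta)=n$, so in (a) we have $\hat C{\rm e}^{Ht}L=\hat C{\rm e}^{H't}L'T$ for an invertible $T$. The left realization is minimal, and hence so is the right one. Thus some invertible $V$ satisfies $VH=H'V$, $\hat CV=\hat C$ and $VL=L'T$. The matrix $V\T JV$ solves \eqref{eq:omega}, so it equals $cJ$, and then $\Psi'=\Psi/c$. Comparing the coefficients of $s^{-2}$ gives $c>0$.

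In (b), the pair $(\hat C,H')$ is observable, as just shown. Therefore $\im L'=\im L''$.

For (c), apply Lemma~\ref{lem:real} with $\Gamma_1=\Gamma_2=J\hat C\T$. It gives a symplectic $V$ with $VH=H'V$ and $\hat CV=\hat C$. This $V$ is near $I$, because it maps one controllability matrix to the other. Hence the Lagrangian subspace $V\im L$ is the graph of some $F'\succ0$, and this $F'$ has the required property.
\end{proof}

We now describe the competing costs. Put $D=A_{12}\T A_{12}$ and $Z_0=[I\ \ 0]\in\R^{N\times2N}$. For $Z\in\R^{N\times 2N}$ and $W\in\R^{N\times N}$, let
\[
\Lambda_i(Z)=ZH_0^iJZ\T,\qquad \cN(Z,W)=\im(Z-Z_0)+\im W .
\]
Let $\cS$ be the set of pairs $(Z,W)$ with $\rank Z=N$, $W=W\T$ and $\im W\subseteq\cB$ that satisfy
\begin{enumerate}[label=(S\arabic*),nosep]
\item $\Lambda_0(Z)=0$, $\ \im(ZH_0-A_0Z)\subseteq\cB$, and $\Lambda_1(Z)\succeq0$ has range $\cB$;
\item $\Lambda_2(Z)=\sk\big((A_0-WD)\Lambda_1(Z)\big)$;
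\item $\im\big(A_0W-\Lambda_1(Z)+G_0\big)\subseteq\cN(Z,W)$.
\end{enumerate}
The set $\cS$ depends only on $(A_0,Q_0,A_{12})$.

\begin{proposition}\label{prop:compete}
Let $0\le q\le p$, and let (G1) and (G2) hold. Each cost $\theta'$ with $\cY(\theta')=\cY(\theta)$ determines, semialgebraically, a pair $(Z,W)\in\cS$ such that
\begin{equation}\label{eq:coupling}
(Z-Z_0)\Gamma+WA_{12}\T A_{11}=\big(A_0W-WDW-\Lambda_1(Z)+G_0\big)A_{12}\T .
\end{equation}
The cost $\theta$ gives $(Z_0,0)$, and costs that give the same pair are equivalent.
\end{proposition}

\begin{proof}
Rescale $\theta'$ so that $\Psi'=\Psi$. Then $G'_{11}=I$. Put $S=G'_{21}$, whose range lies in $\cB$. In the coordinates $(y,\zeta-Sy)$, the matrix $G'$ becomes $\diag(I,G_0')$, where $G_0'\succeq0$ has range $\cB$. The blocks of $A$ become
\[
A'_{11}=A_{11}+A_{12}S,\quad A_{12}'=A_{12},\quad A_0'=A_0-SA_{12},\quad A_{21}'=A_{21}+A_0S-SA_{11}-SA_{12}S .
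\]
Apply Lemma~\ref{lem:schur} to both costs and compare. We find that $A_{12}S$ is symmetric and $M'=M$. By Lemma~\ref{lem:real}, there is a unique symplectic $V$ with $VH_0=H_0'V$ and $V\Gamma=\Gamma'$. Since $A_{12}B_0$ has full column rank, symmetry of $A_{12}S$ means that $S=WA_{12}\T$ for a unique symmetric $W$ with range in $\cB$. In particular $A_0'=A_0-WD$.

Set $Z=Z_0V$. Then $ZH_0=[A_0'\ \ {-G_0'}]V$ and $\Lambda_i(Z)=Z_0(H_0')^iJZ_0\T$. For $i=0,1,2$ the latter equals $0$, $G_0'$ and $\sk(A_0'G_0')$. This proves (S1) and (S2). The upper block of $V\Gamma=\Gamma'$ is \eqref{eq:coupling}. The rows of the bracket in \eqref{eq:coupling} lie in $\cB$, and $A_{12}$ is injective on $\cB$. So the right side has the same range as the bracket, and (S3) follows.

Suppose that $\theta'$ and $\theta''$, both rescaled, give the same pair. They share $S$ and $G_0'$, and hence $R'$ and $A'$. Their symplectic matrices have the same upper block row. They therefore differ by a left factor $U=\mat{I&0\\X_0&I}$ with $X_0$ symmetric, so that $H_0''=UH_0'U^{-1}$ and $\Gamma''=U\Gamma'$. The upper left blocks give $G_0'X_0=0$. Thus $X=\diag(0,X_0)$, in the new coordinates, is allowed in \eqref{eq:equiv}. By the formulas of Lemma~\ref{lem:schur}, shaping $\theta'$ by $X$ replaces $(H_0',\Gamma',M)$ by $(UH_0'U^{-1},U\Gamma',M)$. The shaped cost thus has the same $Q$ and $R$ as $\theta''$. By Lemma~\ref{lem:data}(b), it also has the same $F$.
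\end{proof}

For a fixed pair $(Z,W)$, equation \eqref{eq:coupling} imposes $p\dim\cN(Z,W)$ linear conditions on $(\Gamma,A_{11})$. Pairs with a small subspace $\cN$ impose few conditions, so we must show that there are correspondingly few of them.

\begin{proposition}\label{prop:strata}
Let $1\le q\le p$. Suppose that $H_0$, $(A_0,B_0)$ and $A_{12}$ have the properties in (G1). Let $\cS_{r,j}$ consist of the pairs in $\cS$ with $\dim\cN=r$ and $\dim(\cN\cap\cB)=j$. Then
\[
\dim\cS_{r,j}\le qr+\tfrac12j(j+3)-j\delta,\qquad\text{where }\ \delta=N-\dim(\cN+\cB)=N-q-r+j\ge0 .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Solution Space of the Entire Cost}\label{sec:main}

We now solve Problem (1a), beginning with uniqueness.

\begin{theorem}\label{thm:unique}
Fix any $B$, $C$ and $R\succ0$ with $\rank B=m$ and $\rank(CB)=\min(m,p)$. Suppose that $p\ge m$, or that $p<m$ and
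\[
(n-p)(2p-m)>\tfrac12(m-p)(m-p+3).
\]
Then, for generic $(A,Q,F)$, every admissible cost with the same optimal outputs as $(Q,R,F)$ is equivalent to $(Q,R,F)$.
\end{theorem}

\begin{proof}
Discarding sensors can only enlarge $\cD(\theta)$, so we may assume $p\le m$. If $p=m$, then $\cB=0$ and $W=0$. Condition (S1) and \eqref{eq:coupling} give $(Z-Z_0)H_0=A_0(Z-Z_0)$ and $(Z-Z_0)\Gamma=0$. Controllability gives $Z=Z_0$, and Proposition~\ref{prop:compete} applies.

Now let $1\le q\le p$, without yet assuming \eqref{eq:threshold}. Fix generic $(A_0,Q_0,A_{12})$. For $(Z,W)\in\cS_{r,j}$, the left side of \eqref{eq:coupling} is a linear map of $(\Gamma,A_{11})$ onto the $N\times p$ matrices with columns in $\cN$. Its rank is $pr$. Apply (F1) to the two projections of the set of all solutions $(Z,W,\Gamma,A_{11})$, and use Proposition~\ref{prop:strata}. For generic $(\Gamma,A_{11})$, the solutions of \eqref{eq:coupling} in $\cS_{r,j}$ form a set of dimension at most
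\[
f(r,j)=\tfrac12j(j+3)-kr-j\delta ,
\]
and this set is empty if $f(r,j)<0$. The only pair with $r=0$ is $(Z_0,0)$. For $r\ge1$ there are three cases.

If $j\ge k$, then $kr+j\delta\ge k(r+\delta)=kN-k(q-j)$. Also
\[
\tfrac12q(q+3)-\tfrac12j(j+3)=\tfrac12(q-j)(q+j+3)\ge(q-j)j\ge(q-j)k .
\]
By \eqref{eq:e}, these two inequalities give $f(r,j)\le e$.

If $j=0<k$, then $f(r,j)=-kr<0$.

If $1\le j<k$, then $kr\ge j(j+1)$, because $r\ge j$. So $f(r,j)\le\frac12j(1-j)\le0$. The value $0$ requires $j=r=1$, $k=2$ and $\delta=0$. In that case $N=q$ and $e=\frac12q(q-1)\ge0$.

Therefore, if $e<0$, the only solution is $(Z_0,0)$. Proposition~\ref{prop:compete} proves the theorem. For any sign of $e$, the same argument gives, generically,
\begin{equation}\label{eq:upper}
\dim\cD(\theta)\le\max(e,0)\qquad\text{whenever } p<m\le2p. \qedhere
\end{equation}
\end{proof}

The next theorem shows that the threshold is sharp and that a special plant or a special placement of the sensors cannot lower it.

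\begin{theorem}\label{thm:dimension}
Let $1\le p<m\le n$ and $e=m(n+1)-2np+\binom p2+\binom{(2p-m)_+}2$.
\begin{enumerate}[label=(\roman*),nosep]
\item Fix $B$, $C$ and $R\succ0$ with $\rank B=m$ and $\rank(CB)=p$. For generic $(A,Q,F)$,
\[
\dim\cD(\theta)=\max(e,0).
\]
In particular, $\cD(\theta)$ is finite when $e=0$.
\item For every plant with $\rank B=m$ and $(C,A)$ observable, $\dim\cD(\theta)\ge e$ for generic $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b=\binom{n-m+1}2$, the dimension of the space of matrices $X$ in \eqref{eq:equiv}.

(i) As noted in Section~\ref{sec:reduction}, we may take $R$ generic as well. Write $G=B\Sigma B\T$. Let $\psi(Q,\Sigma)$ be the list of the first $4n$ Markov parameters of $\Psi$, which determine $\Psi$. This map is polynomial. Let $\rho$ be its maximal Jacobian rank for generic $A$. By (F2), the fiber through a generic $(Q,R^{-1})$ has dimension
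\[
\binom{n+1}2+\binom{m+1}2-\rho=m(n+1)+b-\rho,
\]
both globally and near that point.

By Lemma~\ref{lem:data}(a), each class in $\cD(\theta)$ contributes an affine subspace to the fiber, namely the shapings of one rescaled member. This subspace has dimension $b$, since $XB=0$ and $A\T X+XA=0$ force $X=0$ for controllable $(A,B)$. Different classes give disjoint subspaces by Lemma~\ref{lem:data}(b). The subspaces cover a neighborhood of $(Q,R^{-1})$ in the fiber by Lemma~\ref{lem:data}(c). Hence
\begin{equation}\label{eq:dimrho}
\dim\cD(\theta)=m(n+1)-\rho .
\end{equation}

To bound $\rho$, we count the functions $\Psi'$ that arise from costs near $\theta$. The matrix $G'_{11}$ has $\binom{p+1}2$ parameters. Fix it, normalize it to $I$ by a change of $y$, and then pass to the coordinates $(y,\zeta-Sy)$ as in Proposition~\ref{prop:compete}. Formula \eqref{eq:schur} has three further ingredients.
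\begin{itemize}[nosep]
\item The matrix $M'$ has $\binom{p+1}2$ parameters.
\item The coefficient of $-s$ is $\sk(A_{11})+\sk(A_{12}S)$, with $\im S\subseteq\cB$. The second form vanishes on $(A_{12}\cB)^\perp$, which has dimension at least $k_+$. This leaves at most $\binom p2-\binom{k_+}2$ parameters.
\item The last term is constant on the orbits of the symplectic group, which acts freely on controllable pairs $(H_0',\Gamma')$. The group has the same dimension as the space of Hamiltonian matrices. This leaves at most $2Np$ parameters.
\end{itemize}
Adding gives $\rho\le2np-\binom p2-\binom{k_+}2$, that is, $\dim\cD(\theta)\ge e$. Together with \eqref{eq:upper}, this proves (i) for $m\le2p$.

In particular, $\rho=2np-\binom p2$ when $m=2p$. For $m>2p$, the restriction of the polynomial map $\psi$ to $\Sigma=\diag(\Sigma_1,0)$, with $\Sigma_1$ of size $2p$, is the corresponding map for $2p$ inputs. So $\rho\ge2np-\binom p2$, and \eqref{eq:dimrho} gives (i) in this case too.

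(ii) Consider the polynomial map
\[
\Phi(Q,\Sigma,F,T)=(\hat CH^iLT)_{0\le i<4n},\qquad\Sigma\succ0,\quad\det T\ne0 .
\]
Let $a$ be the dimension of its domain, and let $\rho_1$ be its maximal Jacobian rank for the given plant. The rank does not depend on $T$. For generic $\theta$ we have $\dim\cY(\theta)=n$, since this holds at $Q=F=0$ by observability. The fiber of $\Phi$ through $(Q,R^{-1},F,I)$ therefore projects bijectively onto the set of costs with $\cY(\theta')=\cY(\theta)$.

This set is a union of classes, each of dimension $b+1$, and its members near $\theta$ are admissible. By (F2), $\dim\cD(\theta)=a-\rho_1-b-1$. The minors of the Jacobian are polynomial in $(A,B,C)$, so $\rho_1$ is largest for generic plants. The claim now follows from (i).
\end{proof}

\begin{corollary}
Let $\rank B=m\le n$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $p\le m/2$, the problem is ill-posed for generic costs on every observable plant.
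\item If $n\ge m^2/8+m$, then $p=\lfloor m/2\rfloor+1$ sensors make it generically well-posed.
\item If $p>3(m+1)/5$, it is generically well-posed for every $n\ge m$. For $n=m>p$, it is generically ill-posed if $p<3(m+1)/5$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $e>0$. In (b), we may assume $p<m$. Condition \eqref{eq:threshold} reads $n>(m^2+8m-1)/8$ for odd $m$ and $n>(m^2+10m)/16$ for even $m$. For (c), use \eqref{eq:e} and $N\ge q$, with equality when $n=m$.
\end{proof}

\begin{remark}\label{rem:boundary}
The strict inequality in Theorem~\ref{thm:unique} cannot be relaxed in general. Take $(n,m,p)=(4,4,3)$, for which $e=0$. With unit vectors $\varepsilon_i\in\R^3$, let $B=R=I$, $C=[I\ \ 0]$ and
\[
A=\mat{\varepsilon_1\varepsilon_2\T&\varepsilon_1\\\varepsilon_1\T&0},\qquad Q=\mat{3I&\varepsilon_3\\\varepsilon_3\T&3},\qquad F=3I .
\]
For $Z=(z_1,z_2)$, equation \eqref{eq:coupling} is $z_2=0$, $W=z_2$, $z_1^2-4z_2^2+W^2=1$. Its roots $(\pm Z_0,0)$ are simple. The second root corresponds to the inequivalent positive definite cost with $R'=I$ that differs from $\theta$ only in $Q'_{12}=-2\varepsilon_2-\varepsilon_3$ and $F'_{12}=2\varepsilon_1$. Indeed, the reflection $\zeta\mapsto-\zeta$ exchanges the two objectives, up to a function of $x_0$.

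Both roots persist under perturbation, and each continues to give a cost. One completes $Z$ to the symplectic $V$ for which $VH_0V^{-1}$ has upper left entry $A_0-WD$. Then $Q'$ and $R'$ are read off from $S=WA_{12}\T$ and $(VH_0V^{-1},V\Gamma,M)$, and $F'$ is obtained from the similarity between $H$ and $H'$ as in Lemma~\ref{lem:data}(c). These steps are continuous, so uniqueness fails on an open set. We do not determine the number of solutions for the other triples with $e=0$.
\end{remark}

\section{Reconstruction of $Q$, $R$ and $F$}\label{sec:algorithm}

For Problem (1b), we show that with somewhat more sensors the hidden motion can be found from linear equations, before the cost is known. Let $Y(t)\in\R^{p\times n}$ collect the recorded outputs, and proceed as follows.
\begin{enumerate}[nosep]
\item Compute a minimal realization $Y(t)=C_d\,{\rm e}^{H_d(t-t_f)}L_d$.
\item Find a nonzero skew-symmetric $\Omega$ with $\Omega H_d+H_d\T\Omega=0$ and $L_d\T\Omega L_d=0$.
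\item Solve, for $X_d\in\R^{n\times2n}$ and $U_d\in\R^{m\times2n}$,
\[
X_dH_d=AX_d+BU_d,\qquad CX_d=C_d,\qquad X_d\Omega^{-1}C_d\T=0 .
\]
\item Find $P_d\in\R^{n\times 2n}$, $Q'\succeq0$, $F'\succeq0$ and $R'\succeq I$ with
\[
P_dH_d=-Q'X_d-A\T P_d,\qquad B\T P_d=-R'U_d,\qquad P_dL_d=F'X_dL_d .
\]
\end{enumerate}

\begin{theorem}
Let $\rank B=m$, $\rank(CB)=p<m$ and $p\lfloor(n-p)/(m-p)\rfloor\ge2n$. For every $R\succ0$ and generic $(A,Q,F)$, Step~3 has a unique solution and Step~4 is feasible. Every solution of Step~4 is equivalent to the true cost.
\end{theorem}

\begin{proof}
By (G2), after a similarity we have $(C_d,H_d,L_d)=(\hat C,H,LT)$ with $T$ invertible, and $\Omega=cJ$. Then $X_d=[I\ \ 0]$ and $U_d=[0\ \ {-R^{-1}B\T}]$ solve Step~3.

In the coordinates of Section~\ref{sec:reduction}, the difference of two solutions $X_d$ is $\mat{0\\\Delta}$, where $\im(\Delta H-A_0\Delta)\subseteq\cB$ and $\Delta J\hat C\T=0$. In Brunovsk\'y coordinates for $(A_0,B_0)$, the rows of $\Delta$ form chains $h,hH,hH^2,\dots$, each of length at least $\ell$. So each $h$ annihilates the columns of $H^iJ\hat C\T$ for $i<\ell$.

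We claim that these columns span $\R^{2n}$. By the identity in the proof of Lemma~\ref{lem:real}, this means that a solution of \eqref{eq:reduced} with $v=0$ vanishes if $y,\dots,y^{(\ell-1)}$ vanish at one instant. At that instant, \eqref{eq:reduced} gives $\Gamma\T JH_0^iz=0$ for $i<\ell-2$. The hypothesis says $p(\ell-2)\ge2N$. Hence $[\Gamma,\dots,H_0^{\ell-3}\Gamma]$ has full row rank for generic $\Gamma$: it does so for the columns $H_0^{(\ell-2)i}w$, $0\le i<p$, with $w$ a cyclic vector of $H_0$. Thus $z=0$, which proves the claim. It follows that $\Delta=0$, and $U_d$ is unique since $B$ is injective.

A large multiple of $([0\ \ I],Q,R,F)$ solves Step~4. For any solution, the equations of Steps~3 and~4 are the optimality conditions of \eqref{eq:lqr} with cost $\theta'$ along the recorded trajectories. So $\cY(\theta)\subseteq\cY(\theta')$, with equality by dimension. The hypothesis implies $N(p-2q)\ge2pq$. Hence $p>2q$ and $kN\ge qN+2pq>\frac12q(q+3)$, and Theorem~\ref{thm:unique} applies.
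\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have located the threshold for generic recovery of the entire cost of a finite-horizon LQR from noise-free outputs with unknown initial states. Invertibility of the plant is not needed. When the state dimension is large, the threshold is one sensor more than half the number of inputs, rounded down. Below the threshold we have given the exact generic dimension of the solution space.

Three questions remain. The first is the number of solutions in the boundary cases $e=0$, where we have proved only finiteness. The second is efficient reconstruction in the whole range of Theorem~\ref{thm:unique}, in particular for $m/2<p\le2m/3$. The third is the sensitivity of the reconstruction to noise near the threshold.

\appendix
\section{Proof of Proposition~\ref{prop:strata}}\label{app}

\emph{Preliminaries.} A \emph{system} is a triple $(\mathcal X,A,\cB)$, where $A$ is a linear map on $\mathcal X$ and $\cB\subseteq\mathcal X$ is a subspace. A \emph{morphism} to $(\mathcal X',A',\cB')$ is a linear map $\phi$ with $\phi\cB\subseteq\cB'$ and $\im(\phi A-A'\phi)\subseteq\cB'$. Morphisms form a vector space, whose dimension we denote by $\hom$. They map reachable subspaces into reachable subspaces. Isomorphism is feedback equivalence.

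Let $\mathsf C_\kappa$ be the chain $\dot x_1=x_2,\dots,\dot x_\kappa=u$. By the Brunovsk\'y form \cite{brunovsky,wonham}, every system is isomorphic to
\begin{equation}\label{eq:brun}
\mathsf C_{\kappa_1}\oplus\dots\oplus\mathsf C_{\kappa_j}\oplus(\R^\tau,A_u,0),\qquad j=\dim\cB,
\end{equation}
where $A_u$ is the map induced on the quotient by the reachable subspace. Directly from the definition, the morphisms into $\mathsf C_\mu$ are the maps
\[
x\mapsto(cx,cAx,\dots,cA^{\mu-1}x)\qquad\text{with } cA^i\cB=0\ \text{ for } 0\le i\le\mu-2 .
\]
Hence $\hom(\mathsf C_\kappa,\mathsf C_\mu)=(\kappa-\mu+1)_+$ and $\hom((\R^\tau,A_u,0),\mathsf C_\mu)=\tau$.

The system $\mathsf P_0=(\R^N,A_0,\cB)$ is a sum of $q$ chains of lengths $\ell_b\in\{\ell,\ell+1\}$. This has the following consequence.
\begin{equation}\label{eq:rigid}
\text{An endomorphism of $\mathsf P_0$ that vanishes on $\cB+A_0\cB$ is zero.}
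\end{equation}
Indeed, its component into $\mathsf C_{\ell_b}$ satisfies $cA_0^i\cB=0$ for all $i\le\ell_b$, and these subspaces $A_0^i\cB$ span $\R^N$.

We count in turn the choices of $\cN$, of $\ker Z$, and of $(Z,W)$.

\medskip
\emph{Step 1: the subspace $\cN$.} Let $(Z,W)\in\cS_{r,j}$ and $\Delta=Z-Z_0$. By (S1), $\im(\Delta H_0-A_0\Delta)\subseteq\cB$. By (S3), $\im(A_0W)\subseteq\cN+\cB$. So $A_0\cN\subseteq\cN+\cB$, and we may choose $K_0$ such that $\bar A=A_0-B_0K_0$ leaves $\cN$ invariant. Put
\[
\mathsf P_\cN=(\cN,\ \bar A|_\cN,\ \cN\cap\cB).
\]
Its isomorphism type does not depend on $K_0$. Write it as in \eqref{eq:brun}, let $\mathcal R$ be its reachable subspace, and put $d=\hom(\mathsf P_\cN,\mathsf P_\cN)$.

Since $\im W\subseteq\cN\cap\cB\subseteq\mathcal R$, the map $\Delta$ induces a surjection onto $\cN/\mathcal R$ that intertwines $H_0$ and $A_u$. So the eigenvalues of $A_u$ are simple and belong to the spectrum of $H_0$. Only finitely many isomorphism types occur, and we fix one.

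The inclusion of $\cN$ is an injective morphism into $\mathsf P_0$, so every $\kappa_a\ge\ell$. Thus $\kappa_a-\ell_b+1\ge0$ for all $a$ and $b$, and
\[
\hom(\mathsf P_\cN,\mathsf P_0)=\sum_{a,b}(\kappa_a-\ell_b+1)+q\tau=qr-j(N-q).
\]
Each subspace of the fixed type is the range of a $d$-dimensional family of morphisms from a fixed model of that type. By (F1), these subspaces form a set of dimension at most
\begin{equation}\label{eq:count1}
qr-j(N-q)-d .
\end{equation}

\emph{Step 2: the kernel of $Z$.} Fix $\cN$ and $K_0$. The pairs in $\cS$ with this $\cN$ form a finite union of smooth manifolds. To bound the dimension of the set of their kernels, it suffices to bound the rank of the differential of $(Z,W)\mapsto\ker Z$ on each manifold.

Since $\Lambda_0(Z)=0$, we have $\ker Z=\im(JZ\T)$. The differential is therefore represented by $\dot Z\mapsto X=\dot ZJZ\T$. Differentiating $\Lambda_0(Z)=0$ shows that $X$ is symmetric, and $\im X\subseteq\im\dot Z\subseteq\cN$. Put $Y=\bar AX+X\bar A\T$. For $\xi\in\cB^\perp$, (S1) gives $\xi\T\bar AZ=\xi\T ZH_0$, and likewise for $\dot Z$. So for $\xi,\eta\in\cB^\perp$,
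\[
\xi\T Y\eta=\xi\T\dot Z(H_0J+JH_0\T)Z\T\eta=0 .
\]
Also $Y\cN^\perp=0$. Hence the form $Y$ vanishes on $\cB^\perp+\cN^\perp=(\cN\cap\cB)^\perp$.

In coordinates on $\cN$, this says that $X$ lies in the kernel of a linear map from symmetric matrices of size $r$ to symmetric matrices of size $r-j$. The cokernel of that map is dual to the space of symmetric forms $O$ on $\cN$ with $O(\cN\cap\cB)=0$ and $\bar A\T O+O\bar A=0$. Such a form annihilates $\mathcal R$ and descends to $\cN/\mathcal R$. Since $A_u$ has simple eigenvalues, these forms span a space of dimension at most $\tau$. The kernels $\ker Z$ therefore form a set of dimension at most
\begin{equation}\label{eq:count2}
\binom{r+1}2-\binom{r-j+1}2+\tau=jr-\binom j2+\tau .
\end{equation}

\emph{Step 3: the pairs with given $\cN$ and $\ker Z$.} Fix one such pair $(Z_*,W_*)$. Every other one has $Z=gZ_*$ with $g$ invertible. From $\Lambda_1(Z)=g\Lambda_1(Z_*)g\T$ we get $g\cB=\cB$. Then (S1) gives $\im(gA_0-A_0g)\subseteq\cB$. So $g$ is an automorphism of $\mathsf P_0$.

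Moreover $\im(g-I)=\im(Z-Z_*)\subseteq\cN$. Thus $g-I$ is a morphism from the controllable system $\mathsf P_0$ to $\mathsf P_\cN$, and its range lies in $\mathcal R$. It follows that $\bar g=g|_\cN$ belongs to the group $\mathcal G$ of automorphisms of $\mathsf P_\cN$ that induce the identity on $\cN/\mathcal R$. By \eqref{eq:brun}, every matrix commuting with $A_u$ is induced by an endomorphism. Hence $\dim\mathcal G=d-\tau$.

If $j=0$, then $\mathcal R=0$, $g=I$ and $W=0$, and the bound \eqref{eq:count3} below is clear. Let $j\ge1$. Replace $B_0$ by an orthonormal basis $[B_1\ \ B_2]$ of $\cB$ with $\im B_1=\cN\cap\cB$, adjusting $K_0$ so that $\bar A$ is unchanged. Write
\begin{gather*}
\Lambda_1(Z)=B_0\Sigma B_0\T,\qquad W=B_1wB_1\T,\qquad\Theta=K_0B_0,\\
D_0=B_0\T DB_0\succ0,\qquad E=\Theta-\diag(w,0)D_0 .
\end{gather*}
In block form, (S3) and (S2) give
\begin{equation}\label{eq:blocks}
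\Sigma_{21}=\Theta_{21}w,\qquad\Sigma_{22}=I,\qquad\Lambda_2(Z)=\sk\big((\bar AB_0+B_0E)\Sigma B_0\T\big).
\end{equation}
Define the positive definite matrices
\[
\bar\Sigma=\Sigma_{11}-\Sigma_{12}\Sigma_{21},\qquad\bar D=(D_0)_{11}+\Theta_{21}\T\Theta_{21}.
\]
The matrix $\bar D$ does not depend on the pair. The restriction of $g$ to $\cB$ is block upper triangular, with diagonal blocks $\gamma=\bar g|_{\cN\cap\cB}$ and $I$. So the Schur complement satisfies $\bar\Sigma=\gamma\bar\Sigma_*\gamma\T$, and it depends only on $\bar g$.

\smallskip
\emph{Claim.} If $(Z,W)$ and $(\tilde Z,\tilde W)$ have the same $\bar g$, then $(\tilde w-w)\bar D\bar\Sigma$ is symmetric. If also $\tilde w=w$, then $\tilde Z=Z$.
\smallskip

To prove this, write $\tilde Z=hZ$. Then $h$ is an automorphism of $\mathsf P_0$ with $h|_\cN=I$ and $\im(h-I)\subseteq\cN$. The map $h\bar A-\bar Ah$ vanishes on $\cN$ and has range in $\cN\cap\cB$. Hence
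\[
hB_0=B_0h_0,\quad(h\bar A-\bar Ah)B_0=B_0h_1,\qquad h_0=\mat{I&\alpha\\0&I},\quad h_1=\mat{0&\beta\\0&0}.
\]
We have $\tilde\Sigma=h_0\Sigma h_0\T$, and so $\tilde\Sigma_{12}=\Sigma_{12}+\alpha$. Substituting \eqref{eq:blocks} into $\Lambda_2(\tilde Z)=h\Lambda_2(Z)h\T$ shows that
\[
U\tilde\Sigma\ \text{ is symmetric},\qquad\text{where }\ U=\tilde E-(h_1+h_0E)h_0^{-1}.
\]
Put $\Xi=[I\ \ {-\Sigma_{12}}]$ and $\tilde\Xi=[I\ \ {-\tilde\Sigma_{12}}]$. Then
\[
\tilde\Xi h_0=\Xi,\qquad\tilde\Sigma\tilde\Xi\T=\mat{\bar\Sigma\\0},\qquad\Xi E\mat{I\\0}=\Theta_{11}-w\bar D,
\]
and the last identity also holds with tildes on $\Xi$, $E$ and $w$. Therefore $\tilde\Xi U\tilde\Sigma\tilde\Xi\T=(w-\tilde w)\bar D\bar\Sigma$, which proves the first assertion.

If $\tilde w=w$, then $\alpha=0$ by \eqref{eq:blocks}, and $U=-h_1$. The off-diagonal blocks of $h_1\Sigma$ are $\beta$ and $0$, so $\beta=0$. Thus $h-I$ vanishes on $\cB+\bar A\cB=\cB+A_0\cB$, and $h=I$ by \eqref{eq:rigid}. The claim is proved.

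By the claim, a pair is determined by $(\bar g,w)$. For each $\bar g$, the possible $w$ lie in a translate of the space
\[
\mathcal W(\bar\Sigma)=\{v=v\T\mid v\bar D\bar\Sigma\text{ is symmetric}\}.
\]
A symmetric $v$ belongs to this space exactly when $\bar D^{1/2}v\bar D^{1/2}$ commutes with $\bar D^{1/2}\bar\Sigma\bar D^{1/2}$. Commuting symmetric matrices are diagonalized by one orthogonal matrix. Hence the pairs $(\bar\Sigma,v)$ with $v\in\mathcal W(\bar\Sigma)$ form a set of dimension at most $\binom j2+2j=\binom{j+1}2+j$.

If $\kappa_a\ge\kappa_b$, dropping the first $\kappa_a-\kappa_b$ coordinates is a morphism $\mathsf C_{\kappa_a}\to\mathsf C_{\kappa_b}$ that maps input vector to input vector. So, in a basis of $\cN\cap\cB$ ordered by chain length, $\mathcal G$ realizes every invertible triangular $\gamma$. By the Cholesky factorization, the map $\bar g\mapsto\gamma\bar\Sigma_*\gamma\T$ takes $\mathcal G$ onto the positive definite matrices. Its fibers are cosets of one subgroup, and so have dimension $\dim\mathcal G-\binom{j+1}2$. By (F1), the pairs $(\bar g,w)$ form a set of dimension at most
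\begin{equation}\label{eq:count3}
\dim\mathcal G+j=d-\tau+j .
\end{equation}

Adding \eqref{eq:count1}, \eqref{eq:count2} and \eqref{eq:count3}, the terms $d$ and $\tau$ cancel, and
\[
\dim\cS_{r,j}\le qr-j(N-q)+jr-\binom j2+j=qr+\tfrac12j(j+3)-j\delta .
\]
This proves Proposition~\ref{prop:strata}. \qed

\end{document}
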